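\documentclass[oneside,english]{amsart}
\usepackage{times,geometry,amsthm,amssymb,mathtools,enumitem,hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dK}{d_{\mathrm{KFAC}}}
\newcommand{\Lp}{\mathrm{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{The Geodesic Distance of the K-FAC Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
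Kronecker-Factored Approximate Curvature (K-FAC) stands in for the Fisher metric both when neural networks are optimized and when one asks how far they have moved. Luk and Grosse showed that it is a coordinate-free metric on weight space. We ask which distance this metric defines. Consider multilayer perceptrons of width $n$ and depth $L\ge3$ on a finite dataset, and any two networks that use at most a fixed fraction of the width. We show that their K-FAC distance is $L^{-1/2}$ times the $n$-support norm of the change in their predictions. This holds up to a factor that never exceeds $16$, and that tends to $1$ as the depth grows and the fraction shrinks. For continuous data and $L\ge5$, the answer becomes the $\Lp^1$ distance between the predictions divided by the square root of the number of units. The Fisher distance is always at least the $\Lp^2$ distance. Thus K-FAC discounts rare inputs, and its distance collapses as the network grows. With one hidden layer there is no collapse, and we compute the infinite-width limit for the Euclidean output metric.
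\end{abstract}

\maketitle

\section{introduction}

Natural gradient descent \cite{Amari} judges a step in weight space by its effect on the predictions of the model, as recorded by the Fisher metric. For large neural networks, the Fisher metric is often replaced by Kronecker-Factored Approximate Curvature (K-FAC) \cite{MG}. The replacement is used for more than preconditioning. It sets the size of trust regions in reinforcement learning \cite{Wu} and the penalty for leaving an old solution in continual learning \cite{Ritter}. In these roles, K-FAC is trusted to say how far one network is from another.

Luk and Grosse \cite{LG} showed that the K-FAC matrix represents an intrinsic object, the \emph{K-FAC metric}, and used this to explain the invariances of the algorithm. Their construction raises a further question. A metric assigns a length to every path, and hence a geodesic distance to every pair of networks. For the Fisher metric, this distance is at least the root mean square change in the predictions. \emph{Which distance does the K-FAC metric define?}

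Most comparisons between the two metrics are made at a single point of weight space. Martens and Grosse \cite{MG} expressed the error through higher cumulants, and Lugherini and Hosseini \cite{LH} recently decomposed it exactly for layers with shared weights. Benzing \cite{Benzing} found experimentally that K-FAC behaves quite differently from exact natural gradient descent. The closest work to ours is that of Karakida and Osawa \cite{KO}, which builds on \cite{ZMG}. They consider infinitely wide networks of depth $L$ near a random initialization, with a scalar output and $M$ linearly independent inputs. They show that K-FAC then moves the predictions as natural gradient does, but $ML$ times faster. Geodesic distances for the Fisher metric have been used for pruning \cite{BFHO}. To our knowledge, the geodesic distance $\dK$ of the K-FAC metric has not been studied.

We determine this distance at finite width, for any amount of data, and for endpoints that may be arbitrarily far apart. Let the hidden layers have $n$ units each, and let $N$ be the total number of units. Suppose that the networks $\omega_0$ and $\omega_1$ use at most a fixed fraction of the width, and let $\delta(x)$ be the distance between their predictions at the input $x$. On a dataset $x_1,\dots,x_M$ with uniform weights, and for $L\ge3$, we prove that
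\begin{equation}\label{eq:intro1}
\dK(\omega_0,\omega_1)\approx\frac{1}{M\sqrt L}\,\big\|(\delta(x_1),\dots,\delta(x_M))\big\|_{(n)}.
\end{equation}
Here $\|\cdot\|_{(n)}$ is the $n$-support norm, which was introduced in \cite{AFS} as a regularizer for sparse regression. For a data distribution without atoms, and for $L\ge5$, we prove that
\begin{equation}\label{eq:intro2}
\dK(\omega_0,\omega_1)\approx\frac{\EE[\delta(x)]}{\sqrt N}.
\end{equation}
Both statements are explicit two-sided bounds (Theorems~\ref{thm:finite} and~\ref{thm:cont}). The ratio of the bounds does not depend on the data or the weights, and it tends to $1$ as the depth grows and the used fraction of the width shrinks. For $n\ge M$ the support norm is Euclidean, and the infinitesimal form of Eqn.~\ref{eq:intro1} is the factor $ML$ of \cite{KO}. For $n<M$ the distance is no longer Euclidean.

These formulas separate K-FAC from the Fisher metric in two ways. First, distances collapse as the network grows. This is a finite-dimensional relative of the vanishing geodesic distance that Michor and Mumford \cite{MM} found on spaces of shapes. Second, the square is lost. Changing the predictions by a fixed amount on a set of probability $p$ costs order $p$ for K-FAC and at least order $\sqrt p$ for the Fisher metric, so no rescaling reconciles the two. Neither effect occurs for one hidden layer with Euclidean outputs (Theorem~\ref{thm:shallow}).

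The source of both effects is the independence approximation, which evaluates activations on one input and derivatives on another. A unit that responds only to a set of probability $p$ is therefore charged $p^2$ in squared length, where the Fisher metric charges $p$. The main difficulty is to keep nearly all units working in this way along an entire path, while a network of bounded width keeps track of its progress. We borrow several devices for this: exchanging subnetworks through idle units \cite{Kuditipudi}, using units as registers \cite{KL}, offsetting small motions by large output weights \cite{COB}, and McNaughton's scheduling rule \cite{McNaughton}.

Our results concern the geometry of the metric. The short paths use large weights, and we do not claim that training follows them. The lower bounds hold for all pairs of networks, whereas the upper bounds need some spare width (Remark~\ref{rem:spare}). We do not determine the exact constant at fixed depth $L\ge3$, nor the distance for continuous data at depths $3$ and $4$.

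\subsection{Organization of the paper.}~\mbox{}

Section~\ref{sec:background} recalls the K-FAC metric, geodesic distances and support norms. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:paths} contains the main construction, which builds short paths. Sections~\ref{sec:finite} and~\ref{sec:cont} apply it to finite datasets and to continuous data. Section~\ref{sec:shallow} treats one hidden layer.

\begin{table}[h]
\begin{tabular}{|c|c|}
\hline
depth, hidden width, output dimension & $L,\ n,\ k$\\
number of units & $N=(L-1)n+k$\\
data distribution, norm of $\Lp^2(\mu)$ & $\mu,\ \|\cdot\|_\mu$\\
weight space, network, function computed & $\WW,\ \omega,\ f_\omega$\\
length of $e$ at the output $y$, output distance & $|e|_y,\ d_g$\\
endpoints and their functions & $\omega_0,\omega_1$ and $f_0,f_1$\\
change in the prediction at $x$ & $\delta(x)=d_g(f_0(x),f_1(x))$\\
\hline
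\end{tabular}
\medskip
\caption{Notation used throughout the paper.}
\end{table}

\section{background}\label{sec:background}

\subsection{Algorithmic background}~\mbox{}

We fix the class of networks and then write the K-FAC metric in a convenient form.

\subsubsection{Networks and output metrics}~\mbox{}

A multilayer perceptron $\omega=(\bar W_1,\dots,\bar W_L)\in\WW$ computes
\[
a_0=x,\qquad z_i=\bar W_i\bar a_{i-1},\qquad a_i=\sigma(z_i),\qquad f_\omega(x)=z_L,
\]
where $\bar a$ is $a$ with a $1$ appended. Layers $1,\dots,L-1$ are hidden and have $n$ units each, and $z_L\in\RR^k$. The output space carries a positive-semidefinite metric $g$, into which any final nonlinearity is absorbed. We write $|e|_y^2=e^\top g(y)e$, and $|e|$ for the Euclidean norm. We assume the following throughout.
\begin{itemize}
\item The data distribution $\mu$ has compact support.
\item The metric $g$ is continuous and bounded. After rescaling, $|e|_y\le|e|$.
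\item The activation $\sigma$ is either $C^1$ or the ReLU with $\sigma'(0)=0$, and $\sigma'$ has finite total variation. Moreover $\sigma(t)\to0$ as $t\to-\infty$, and either $\sigma$ or $\sigma'$ has a finite nonzero limit at $+\infty$.
\end{itemize}
It follows that $\sigma$ is Lipschitz and that $\sigma'(t)\to0$ as $t\to-\infty$. Since $\sigma^2$ is not constant, we may fix $t_0<t_1$ such that $\sigma$ is $C^1$ and $\sigma\sigma'\neq0$ on a neighborhood of $[t_0,t_1]$.

\begin{Example}
The logistic, softplus, GELU, SiLU and ReLU activations are allowed. So is $\tanh$, since adding a constant to $\sigma$ is an affine change of basis and preserves the K-FAC metric \cite{LG}. For $g$ we may take the Euclidean metric, as in regression, or the Fisher metric of the softmax, as in classification.
\end{Example}

The next definition measures, without reference to coordinates, how much of its width a network uses.

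\begin{Definition}
Let $m\ge1$. A network has \emph{rank at most $m$} if, in each hidden layer, its activations lie almost surely in an affine subspace of dimension at most $m$.
\end{Definition}

Any network with $m$ units per hidden layer, padded with zero weights, has rank at most $m$. On a dataset of $M$ points, every network has rank at most $M$.

\subsubsection{The K-FAC metric}~\mbox{}

Let $J_i(x)=\partial z_L/\partial z_i$, and set
\[
A_{i-1}=\EE[\bar a_{i-1}\bar a_{i-1}^\top],\qquad H_i(x)=J_i(x)^\top g(f_\omega(x))J_i(x),\qquad G_i=\EE[H_i].
\]
The K-FAC metric is block diagonal with blocks $A_{i-1}\otimes G_i$ \cite[Section 3.5]{LG}. The squared length of a tangent vector $v=(V_1,\dots,V_L)$ is therefore
\begin{equation}\label{eq:kfac}
\|v\|_\omega^2=\sum_{i=1}^L\tr(V_i^\top G_iV_iA_{i-1})=\sum_{i=1}^L\EE_{x,x'}\big|J_i(x)V_i\bar a_{i-1}(x')\big|^2_{f_\omega(x)},
\end{equation}
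where $x$ and $x'$ are independent draws from $\mu$. The vector $v$ moves the output with velocity
\begin{equation}\label{eq:chain}
\dot f(x)=\sum_{i=1}^LJ_i(x)V_i\bar a_{i-1}(x).
\end{equation}
The expected pullback of $g$ gives $v$ the squared length $\EE|\dot f(x)|^2_{f_\omega(x)}$. We call it the Fisher metric for every choice of $g$.

\subsection{Mathematical background}~\mbox{}

\subsubsection{Geodesic distance}~\mbox{}

All paths are Lipschitz. The length of a path is the integral of its speed, and the geodesic distance between two points is the infimum of the lengths of paths joining them. Distinct points may be at distance zero, because our metrics can be degenerate. We write $d_g$, $d_F$ and $\dK$ for the distances of the output, Fisher and K-FAC metrics.

Along a path, Eqn.~\ref{eq:chain} holds for each $x$ at almost every time. This includes the ReLU, since a Lipschitz function has derivative zero almost everywhere on its zero set. Hence any path from $\omega_0$ to $\omega_1$ satisfies
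\begin{equation}\label{eq:integrate}
\delta(x)\le\int|\dot f(x)|_{f(x)}\,dt.
\end{equation}
Minkowski's inequality now gives
\begin{equation}\label{eq:fisher}
d_F(\omega_0,\omega_1)\ge\|\delta\|_\mu.
\end{equation}

\subsubsection{Support norms}~\mbox{}

For an integer $q\ge1$, the \emph{$q$-support norm} on $\RR^M$ has as its unit ball the convex hull of the Euclidean unit vectors with at most $q$ nonzero entries \cite{AFS}. We use the following formula from \cite{MPS}:
\begin{equation}\label{eq:support}
\|u\|_{(q)}^2=\inf\Big\{\sum_{r=1}^M\frac{u_r^2}{\theta_r}\ :\ 0<\theta_r\le1,\ \sum_{r=1}^M\theta_r\le q\Big\}.
\end{equation}
The infimum is unchanged if we allow $\theta_r=0$ where $u_r=0$, with $0/0=0$. The norm is monotone in each $|u_r|$. Rescaling $\theta$ shows that $\|u\|^2_{(q)}\le(n/q)\|u\|^2_{(n)}$ for $q\le n$. The Cauchy--Schwarz inequality and the choice $\theta_r=\min\{1,q|u_r|/\|u\|_1\}$ give
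\begin{equation}\label{eq:sandwich}
\max\{\|u\|_2^2,\ \|u\|_1^2/q\}\le\|u\|_{(q)}^2\le\|u\|_2^2+\|u\|_1^2/q.
\end{equation}
The norm equals $\|u\|_2$ when $q\ge M$, and equals $\|u\|_1/\sqrt q$ when $\|u\|_\infty\le\|u\|_1/q$.

\section{lower bounds for the k-fac distance}\label{sec:lower}

We first limit how fast the predictions can move at unit K-FAC speed. The tool is a leverage score for each input. Leverage scores of the first layer appear in a related role in \cite{ZMG,KO}.

\begin{Lemma}\label{lem:leverage}
For every $\omega\in\WW$ there is a function $\lambda\ge0$ with $\EE[\lambda]\le N$ and $\mu(\{x\})\lambda(x)\le L$ for all $x$, such that every tangent vector $v$ satisfies
\[
\EE\big[|\dot f(x)|^2_{f_\omega(x)}/\lambda(x)\big]\le\|v\|_\omega^2.
\]
\end{Lemma}

\begin{proof}
Let $\lambda_i(x)$ be the largest eigenvalue of $(G_i^+)^{1/2}H_i(x)(G_i^+)^{1/2}$, where $G_i^+$ is the pseudoinverse. Almost surely $\ker G_i\subset\ker H_i(x)$, and then $H_i(x)\preceq\lambda_i(x)G_i$. Bounding the eigenvalue by the trace gives $\EE[\lambda_i]\le\rank G_i$. Since $\mu(\{x\})H_i(x)\preceq G_i$, we also have $\mu(\{x\})\lambda_i(x)\le1$. So $\lambda=\sum_i\lambda_i$ satisfies the first two claims.

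Put $c_i=|G_i^{1/2}V_i\bar a_{i-1}|$. Then $\sum_i\EE[c_i^2]=\|v\|_\omega^2$. By Eqn.~\ref{eq:chain}, almost surely
\[
|\dot f|^2_{f_\omega}\le\Big(\sum_i\sqrt{\lambda_i}\,c_i\Big)^2\le\lambda\sum_ic_i^2.
\]
Dividing by $\lambda$ and taking expectations proves the last claim.
\end{proof}

When $\mu$ puts positive masses $p_1,\dots,p_M$ on distinct points $x_1,\dots,x_M$ and has no other mass, we call it a \emph{finite dataset} and write
\[
u=(p_1\delta(x_1),\dots,p_M\delta(x_M)).
\]

\begin{Theorem}\label{thm:lower}
For all $\omega_0,\omega_1\in\WW$ we have $\dK(\omega_0,\omega_1)\ge\EE[\delta]/\sqrt N$. If $\mu$ is a finite dataset and $k\le n$, then also $\dK(\omega_0,\omega_1)\ge\|u\|_{(n)}/\sqrt L$.
\end{Theorem}

\begin{proof}
Lemma~\ref{lem:leverage} and the Cauchy--Schwarz inequality give $\EE|\dot f|_{f_\omega}\le\sqrt N\|v\|_\omega$. Integrating along a path and using Eqn.~\ref{eq:integrate} proves the first bound.

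For the second, the numbers $\theta_r=p_r\lambda(x_r)/L$ lie in $[0,1]$ and sum to at most $N/L\le n$. By Eqn.~\ref{eq:support} and Lemma~\ref{lem:leverage}, the vector with entries $p_r|\dot f(x_r)|_{f_\omega(x_r)}$ has $n$-support norm at most $\sqrt L\|v\|_\omega$. We integrate again, using monotonicity of the norm and the triangle inequality.
\end{proof}

\begin{Remark}
The first bound also holds for the convolutional and recurrent K-FAC metrics of \cite[Sections 4 and 5]{LG}, with $N$ the number of units in the unrolled network. A layer shared over $T$ positions has the block $T\,A\otimes G$, where both factors are also averaged over positions. Each position $t$ contributes one term to Eqn.~\ref{eq:chain}. Defining $\lambda_t$ and $c_t$ as above, we get $\sum_t\EE[\lambda_t]\le T\rank G$ and $\sum_t\EE[c_t^2]=T\tr(V^\top GVA)$, and the proof is unchanged. We do not prove matching upper bounds for these architectures.
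\end{Remark}

\section{short paths in weight space}\label{sec:paths}

We now assemble the tools for the upper bounds. We first show that a narrow network can be rewired at no cost, so that only its function matters. We then describe some functions that narrow networks can approximate. Finally, we use the remaining units to move the function cheaply.

\subsection{Free moves}~\mbox{}

A \emph{carrier} of $\omega$ is a set of hidden units such that no unit in the set, and no output, has a nonzero weight from a hidden unit outside the set. We say that $\omega$ \emph{has width $w$} if it has a carrier with at most $w$ units in each layer. By Eqn.~\ref{eq:kfac}, the following moves have length zero.
\begin{enumerate}[label=(\roman*)]
\item Changing the incoming weights and biases of units outside a carrier. The corresponding columns of $J_i$ vanish.
\item Moving $\bar W_i$ in a direction $V$ with $V\bar a_{i-1}=0$ almost surely.
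\end{enumerate}
Neither move changes $f_\omega$ as an element of $\Lp^2(\mu)$.

\begin{Lemma}\label{lem:swap}
A network of rank at most $m$ is joined by free moves to a network of width $m$. If $\omega$ has width $w$, $\omega'$ has width $w'$, and $w+w'\le n$, then
\[
\dK(\omega,\omega')\le\|f_\omega-f_{\omega'}\|_\mu.
\]
\end{Lemma}

\begin{proof}
For the first claim, choose at most $m$ units in each hidden layer such that all activations of that layer are almost surely affine functions of the chosen ones. By (ii), we can make the next layer read only the chosen units.

For the second claim, suppose that a unit $j$ lies in both carriers. Then some unit $j'$ of the same layer lies in neither. In $\omega$, copy the incoming weights and bias of $j$ to $j'$ by (i), and transfer the outgoing weights of $j$ to $j'$ by (ii). This replaces $j$ by $j'$ in the carrier of $\omega$. Repeating the step makes the carriers disjoint.

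Next, use (i) to give the units in the carrier of $\omega'$ their incoming weights and biases from $\omega'$. Move the last layer linearly to that of $\omega'$. On this segment $J_L=I$ and $V_L\bar a_{L-1}=f_{\omega'}-f_\omega$, so the length is at most $\|f_\omega-f_{\omega'}\|_\mu$. A last move of type (i) reaches $\omega'$.
\end{proof}

The same path is available to the Fisher metric. So for Euclidean $g$ and ranks at most $n/2$, Eqn.~\ref{eq:fisher} is an equality.

Let $\FF_w$ be the closure in $\Lp^2(\mu;\RR^k)$ of the functions computed by networks of width $w$. Assume that $2w\le n$. If such functions converge to $F$, then by Lemma~\ref{lem:swap} the networks converge in the metric completion of $(\WW,\dK)$, to a point that depends only on $F$. We denote this point by $F$ as well. Passing to the limit in the lemma gives
\begin{equation}\label{eq:swap}
\dK(F,\omega)\le\|F-f_\omega\|_\mu\qquad\text{for all $F\in\FF_w$ and all $\omega$ of width $n-w$.}
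\end{equation}

A \emph{module} of width $w'$ is a network of depth $L$ with $w'$ units in each hidden layer. We will run a moving module beside a fixed background and add their outputs.

\begin{Lemma}\label{lem:module}
Let $2w+w'\le n$ and $F,F_0,F_1\in\FF_w$. Consider a path of modules of width $w'$, indexed by $s\in[0,1]$, with outputs $h_s$, activations $a_i$, Jacobians $J_i$ and velocity $(V_1,\dots,V_L)$. Then
\begin{align*}
\dK(F_0,F_1)\le{}&\|F+h_0-F_0\|_\mu+\|F+h_1-F_1\|_\mu\\
&+\int_0^1\Big(\sum_i\EE_{x,x'}\big|J_i(x)V_i\bar a_{i-1}(x')\big|^2_{F(x)+h_s(x)}\Big)^{1/2}ds.
\end{align*}
\end{Lemma}

\begin{proof}
Suppose first that a network of width $w$ computes the background $F$. Placing the module beside it gives a path of networks of width $w+w'\le n-w$, whose length is the displayed integral. Now apply Eqn.~\ref{eq:swap} at both ends. In general, approximate $F$ in $\Lp^2(\mu)$ and almost everywhere. The integrals converge because $g$ is bounded and continuous.
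\end{proof}

\subsection{Available functions}~\mbox{}

\begin{Definition}
A finite family $\Phi\subset\Lp^2(\mu)$ is \emph{available at layer $i$ with width $w$} if, for every $\varepsilon>0$, there are $i$ hidden layers of $w$ units such that each member of $\Phi$ is within $\varepsilon$ of an affine function of $a_i$.
\end{Definition}

Affine functions of $x$ are available at layer $0$. A function lies in $\FF_w$ exactly when its components are available at layer $L-1$ with width $w$. Availability is preserved under limits, and under adjoining constants and linear combinations. Two families can be made available side by side, with their widths added. The next lemma lists the operations we need. Its routine proof is in Appendix~\ref{app:gates}.

\begin{Lemma}\label{lem:gates}
Let $\Phi$ be available at layer $i$ with width $w$, and let $z$ and $\one_S$ range over the span of $\Phi$ and $1$. Assign
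\begin{itemize}
\item cost $1$ to each of $z$, $\sigma(z)$ and $\one_S\,\sigma(z)$;
\item cost $1$ to $\one\{z=0\}$, provided that $z\ge0$ almost surely;
\item cost $2$ to $\one\{z>0\}$, provided that $z\ne0$ almost surely.
\end{itemize}
Then any family of such functions with total cost at most $w$ is available at layer $i+1$ with width $w$.
\end{Lemma}

Let $\tau$ be a linear function of $x$. A \emph{step of $\tau$} is a function $\one\{\tau>\xi\}$ with $\mu\{\tau=\xi\}=0$.

\begin{Corollary}\label{cor:steps}
Any $r$ functions in the span of $1$ and $c$ given steps of $\tau$ are available at each layer $i\ge1$ with width $r+1+2\lceil c/i\rceil$.
\end{Corollary}

\begin{proof}
Each layer copies $\tau$, copies the $r$ partial sums of the steps formed so far, and forms up to $\lceil c/i\rceil$ new steps.
\end{proof}

\subsection{Lanes}~\mbox{}

We now come to the step that exploits the independence approximation. A \emph{lane} is a chain of single units in consecutive layers that responds to one set of inputs and is saturated on all others.

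\begin{Proposition}\label{prop:lanes}
Let $2w+w'\le n$, $q\le w'$ and $1\le\ell\le L-2$. Let $B_1,\dots,B_q$ be disjoint sets whose indicators are available at layer $L-1-\ell$ with width $w'$. Fix a function $F$. For $y\in(\RR^k)^q$, let $F[y]$ equal $y_j$ on $B_j$ and $F$ elsewhere. Suppose that $F[y]\in\FF_w$ for all $y$ in a linear subspace $\mathcal S$. Then every path $y:[0,1]\to\mathcal S$ satisfies
\[
\dK\big(F[y(0)],F[y(1)]\big)\le\frac1{\sqrt\ell}\int_0^1\Big(\sum_{j=1}^q\mu(B_j)^2\,|\dot y_j(s)|^2_{y_j(s)}\Big)^{1/2}ds.
\]
\end{Proposition}

\begin{proof}
The dyadic polygonal interpolants of $y$ converge uniformly, and their derivatives converge boundedly almost everywhere. Since $g$ is continuous, it suffices to treat a segment $y(s)=y(0)+se$ with $e\in\mathcal S$.

We first describe one lane. Given a large $K$, weights $\alpha\in\RR^\ell$ and a scalar input $b_0$, put
\[
\zeta_i=-K+\alpha_ib_{i-1},\qquad b_i=\sigma(\zeta_i)-\sigma(-K),\qquad i=1,\dots,\ell.
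\]
On input $0$ we have $\zeta_i=-K$ and $b_i=0$ for all $i$, whatever $\alpha$ is. On input $1$, write $P(\alpha)=b_\ell$. Then
\[
\partial_iP=b_{i-1}\,\sigma'(\zeta_i)\prod_{r>i}\alpha_r\sigma'(\zeta_r).
\]
For large $K$ we have $\sigma(-K)\ne\sigma(t_0)$ and $t_0+K\neq0$. So there is a vector $\alpha^0$ with nonzero entries for which every $\zeta_i$ equals $t_0$ on input $1$. No $\partial_iP$ vanishes at $\alpha^0$. By Peano's theorem, for small $\varepsilon>0$ the system
\[
\dot\alpha_i=\frac{\varepsilon}{\ell\,\partial_iP(\alpha)},\qquad\alpha(0)=\alpha^0
\]
has a solution on $[0,1]$ along which each $\zeta_i$ stays near $t_0$ and $|\sigma'(\zeta_i)|\ge|\sigma'(t_0)|/2$. It satisfies $P(\alpha(s))=P(\alpha^0)+\varepsilon s$.

Now place $q$ copies of this lane in layers $L-\ell,\dots,L-1$ of a module, and give lane $j$ the output weight $e_j/\varepsilon$. Only the lane weights move. Suppose for the moment that lane $j$ receives exactly the input $\one_{B_j}$. The module then computes
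\[
h_s=\sum_j\one_{B_j}\big(P(\alpha^0)/\varepsilon+s\big)e_j.
\]
With the background $F[y(0)-P(\alpha^0)e/\varepsilon]\in\FF_w$, the total output is $F[y(s)]$.

Consider the vector $J(x)V\bar a(x')$ for the layer that holds the $i$-th unit of each lane. If $x'$ lies in no $B_j$, it is zero. If $x'\in B_j$, only lane $j$ contributes to $V\bar a(x')$, and the vector equals
\[
\frac{e_j}{\ell}\quad\text{if }x\in B_j,\qquad\qquad\frac{e_j}{\ell}\prod_{r\ge i}\frac{\sigma'(-K)}{\sigma'(\zeta_r)}\quad\text{if }x\notin B_j.
\]
Here $\zeta_r$ is evaluated on input $1$. Put $\eta=2|\sigma'(-K)/\sigma'(t_0)|$. For large $K$ we have $\eta\le1$, and the product has absolute value at most $\eta$. Summing over the $\ell$ layers, the squared speed is at most
\begin{equation}\label{eq:lanespeed}
\frac1\ell\sum_j\Big(\mu(B_j)^2|e_j|^2_{y_j(s)}+\eta^2\mu(B_j)|e_j|^2\Big).
\end{equation}

In an actual module, the first $L-1-\ell$ layers supply approximations to the indicators. Keep $K$ and $\varepsilon$ fixed, and let these approximations converge in $\Lp^2(\mu)$ and almost everywhere. The lane activations and $h_s$ then converge in both senses, because $\sigma$ is Lipschitz. The Jacobians of the lane units stay bounded and converge almost everywhere, because $\sigma'$ is continuous at $-K$ and near $t_0$. So the endpoint errors in Lemma~\ref{lem:module} tend to zero, and the speeds converge boundedly to the speed estimated in Eqn.~\ref{eq:lanespeed}. That estimate does not involve $\varepsilon$. Letting $K\to\infty$ sends $\eta$ to zero and completes the proof.
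\end{proof}

\section{the k-fac distance on a finite dataset}\label{sec:finite}

We can now state the precise form of Eqn.~\ref{eq:intro1}. Recall that $u_r=p_r\delta(x_r)$.

\begin{Theorem}\label{thm:finite}
Let $\mu$ be a finite dataset, $L\ge3$ and $n\ge8m+4k+40$. Then any two networks of rank at most $m$ satisfy
\[
\frac{\|u\|_{(n)}}{\sqrt L}\le\dK(\omega_0,\omega_1)\le\frac{\|u\|_{(n)}}{\sqrt{\kappa L}},\qquad\kappa=\max\Big\{\frac1{240},\ 1-\frac{22}{L}-\frac{4m+2k+15}{n}\Big\}.
\]
\end{Theorem}

In particular, for $n\ge8M+4k+40$ the theorem applies to every pair of points in $\WW$.

The proof moves $q$ data points at a time, with one lane for each. We first bound the width needed to store an intermediate function and to select the moving points. We then give a schedule that stays within this width, however large $M$ is.

\subsection{Storage and selection}~\mbox{}

By Lemma~\ref{lem:swap}, we may assume that $\omega_0$ and $\omega_1$ have width $m$. Choose a linear function $\tau$ that separates the data, and order the points so that $\tau(x_1)<\dots<\tau(x_M)$. A function $F$ is \emph{$q$-simple} if, after removing at most $2q$ exceptional indices, it agrees with $f_0$ or with $f_1$ on each remaining run of consecutive indices. Its values at the exceptional points are arbitrary.

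\begin{Lemma}\label{lem:store}
Every $q$-simple function lies in $\FF_w$, where $w=2m+k+3+2\lceil4q/(L-2)\rceil$.
\end{Lemma}

\begin{proof}
For $\nu=0,1$, write $f_\nu=\sum_{j=1}^mv_{\nu j}\sigma(z_{\nu j})+b_\nu$, where the $z_{\nu j}$ are the pre-activations of the last hidden layer. Let $S_\nu$ be the union of the runs assigned to $f_\nu$. Then
\[
F=\sum_{\nu,j}v_{\nu j}\one_{S_\nu}\sigma(z_{\nu j})+\psi,
\]
where $\psi$ is constant on each run. At most $4q$ steps of $\tau$ isolate the exceptional points. The functions $\one_{S_0}$, $\one_{S_1}$ and the $k$ components of $\psi$ lie in the span of these steps and $1$. By Corollary~\ref{cor:steps}, they are available at layer $L-2$ with width $w-2m$. The $z_{\nu j}$ are available there with width $2m$. One application of Lemma~\ref{lem:gates}, at cost $2m+k$, now produces $F$.
\end{proof}

\begin{Lemma}\label{lem:select}
The indicators of any $q$ or fewer data points are available at layer $1$ with width $4q$, and at layer $5$ with width $q+4$.
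\end{Lemma}

\begin{proof}
Each indicator is a difference of two steps of $\tau$, which proves the first claim. For the second, let $\iota$ equal $j$ at the $j$-th chosen point and $0$ at all other points. Both $\iota$ and $\iota^2$ lie in the span of the same $2q$ steps. By Corollary~\ref{cor:steps}, they are available at layer $4$ with width $q+4$. The $j$-th indicator is $\one\{\iota^2-2j\iota+j^2=0\}$, which has cost $1$.
\end{proof}

\subsection{Scheduling the data points}~\mbox{}

The variables $\theta_r$ in Eqn.~\ref{eq:support} appeared in the lower bound as leverage scores. In the upper bound, $\theta_r$ is the fraction of time during which $x_r$ occupies a lane.

\begin{Proposition}\label{prop:schedule}
Let $q\ge1$, and let $w$ be as in Lemma~\ref{lem:store}. Let $(\ell,w')$ be either $(L-2,4q)$ or $(L-6,q+4)$. If $\ell\ge1$ and $2w+w'\le n$, then $\dK(\omega_0,\omega_1)\le\|u\|_{(q)}/\sqrt\ell$.
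\end{Proposition}

\begin{proof}
Fix $\varepsilon>0$ and $\theta\in(0,1]^M$ with $\sum_r\theta_r\le q$. For each $r$, choose a path $\gamma_r:[0,1]\to\RR^k$ from $f_0(x_r)$ to $f_1(x_r)$ whose speed for $g$ is at most $\delta(x_r)+\varepsilon$. Such a path is obtained from a path $\gamma$ of length below $\delta(x_r)+\varepsilon/2$ by taking the normalized integral of $|\dot\gamma|_\gamma+\varepsilon/2$ as the new time.

We use the wrap-around rule of \cite{McNaughton}. Starting from $0$, lay half-open intervals $I_1,\dots,I_M$ of lengths $\theta_1,\dots,\theta_M$ end to end in $[0,q)$. For $t\in[0,1]$, put
\[
E_t=\bigcup_{j=0}^{q-1}[j,j+t),\qquad F_t(x_r)=\gamma_r\big(|I_r\cap E_t|/\theta_r\big).
\]
Then $F_0=f_0$ and $F_1=f_1$. Call $r$ \emph{active} at time $t$ if $I_r$ contains one of the $q$ points $j+t$. At most $q$ indices are active at once. Since $\theta_r\le1$, the interval $I_r$ contains at most one of these points. So $|I_r\cap E_t|$ grows at rate $1$ while $r$ is active and is constant otherwise, and $r$ is active for a total time $\theta_r$.

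Split $[0,1]$ into finitely many periods, in whose interiors the active set is constant. Within one period, call $r$ exceptional if it is active or if $I_r$ contains an integer. There are at most $2q$ such indices. The intervals of a run of other indices form an interval that avoids the boundary of $E_t$. This interval lies inside $E_t$ or outside it, so $F_t$ agrees with $f_1$ or with $f_0$ on the run. Hence $F_t$ is $q$-simple, and it remains so under arbitrary changes at the active points.

By Lemmas~\ref{lem:store} and~\ref{lem:select}, Proposition~\ref{prop:lanes} applies in each period, with the active points as the sets $B_j$ and with $\mathcal S$ the whole space. Put $\tilde u_r=p_r(\delta(x_r)+\varepsilon)$. Summing over the periods and applying the Cauchy--Schwarz inequality,
\[
\dK(f_0,f_1)\le\frac1{\sqrt\ell}\int_0^1\Big(\sum_{r\text{ active at }t}\frac{\tilde u_r^2}{\theta_r^2}\Big)^{1/2}dt\le\frac1{\sqrt\ell}\Big(\sum_{r=1}^M\frac{\tilde u_r^2}{\theta_r}\Big)^{1/2}.
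\]
By Eqn.~\ref{eq:swap}, the left side is $\dK(\omega_0,\omega_1)$. Now let $\varepsilon\to0$ and take the infimum over $\theta$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:finite}.} The lower bound is Theorem~\ref{thm:lower}. Since $\|u\|^2_{(q)}\le(n/q)\|u\|^2_{(n)}$, the upper bound follows from Proposition~\ref{prop:schedule} once we find admissible $q$ and $\ell$ with $q\ell\ge\kappa nL$. Put $n'=n-4m-2k-14$. Then $n'\ge\max\{n/2,20\}$, and
\[
2w\le4m+2k+10+\frac{16q}{L-2}.
\]

First take $\ell=L-2$ and $q=\lfloor n'/20\rfloor$. Then $2w+4q\le n$. Also $q\ge n/80$ and $\ell\ge L/3$, so $q\ell\ge nL/240$.

If the second term in $\kappa$ is the larger one, then $L>22$. In that case take $\ell=L-6$ and $q=\lfloor n'(L-2)/(L+14)\rfloor$. Then $2w+q+4\le n$, and
\[
\frac{q\ell}{nL}\ge\Big(1-\frac6L\Big)\Big(1-\frac{16}{L}-\frac{4m+2k+15}{n}\Big)\ge\kappa.
\]
This completes the proof. \qed

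\begin{Corollary}[Collapse]
In Theorem~\ref{thm:finite}, let $g$ be the Fisher metric of the softmax and let $p_r=1/M$. Then any two classifiers of rank at most $m$ satisfy
\[
\dK(\omega_0,\omega_1)\le16\pi\sqrt{\frac1{nL}+\frac1{ML}}.
\]
\end{Corollary}

\begin{proof}
The distance between class probability vectors $P$ and $P'$ is $2\arccos\sum_j\sqrt{P_jP'_j}\le\pi$. So $\|u\|_1\le\pi$ and $\|u\|_2\le\pi/\sqrt M$, and Eqn.~\ref{eq:sandwich} applies.
\end{proof}

By Eqn.~\ref{eq:fisher}, two classifiers that confidently disagree everywhere are at Fisher distance at least nearly $\pi$, at every size.

\begin{Remark}\label{rem:spare}
Some restriction on the endpoints is necessary. Suppose that $\sigma$ is $C^1$ and that the K-FAC metric is nondegenerate at $\omega_0$. Then every other network is at positive distance from $\omega_0$. This includes those obtained by permuting its units, for which $u=0$.
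\end{Remark}

\begin{Remark}
Adding a damping term $\gamma I$ makes the metric nondegenerate. As $\gamma\to0$, the damped length of each fixed path decreases to its K-FAC length, so the damped distance decreases to $\dK$. Our formulas therefore also describe the limit of small damping. We do not give a rate for this limit.
\end{Remark}

\section{the k-fac distance for continuous data}\label{sec:cont}

We now turn to Eqn.~\ref{eq:intro2}. The paths of Section~\ref{sec:finite} depend on the dataset, so we cannot simply let $M$ tend to infinity.

\begin{Theorem}\label{thm:cont}
Suppose that $\mu$ has no atoms, $L\ge5$ and $n>30m+13$. Then any two networks of rank at most $m$ satisfy
\[
\frac{\EE[\delta]}{\sqrt{(L-1)n+k}}\le\dK(\omega_0,\omega_1)\le\frac{\EE[\delta]}{\sqrt{(L-4)(n-30m-13)}}.
\]
\end{Theorem}

We divide the input space into small cells and treat them one at a time. On the current cell, we flatten $f_0$ to a constant, move the constant with all lanes, and undo the flattening to arrive at $f_1$. As before, we may assume that both networks have width $m$. Throughout this section,
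\[
q=n-30m-13,\qquad w=10m+4,\qquad w'=q+10m+5,
\]
so that $2w+w'=n$.

\subsection{Cells}~\mbox{}

Since $\mu$ has no atoms, two independent inputs differ almost surely. By Fubini's theorem, almost every linear function separates them almost surely, which means that its law has no atoms. Let $U$ be spanned by one such function and by the linear parts of the first-layer units in the two carriers. Then $D=\dim U\le2m+1$. The same argument within $U$ gives a basis $\tau_1,\dots,\tau_D$ whose members have atomless laws. The outputs of both networks, and the pre-activations in their carriers, are Lipschitz functions of $(\tau_1,\dots,\tau_D)$.

For $\rho>0$, a \emph{cell} is a set $Q=\bigcap_j\{\xi_j\le\tau_j<\xi_j+\rho\}$ with $\xi\in\rho\mathbb Z^D$. Finitely many cells have positive mass. Order all cells lexicographically. Given $Q$, let $S_1$ be the union of the earlier cells and $S_0$ the union of the later ones. Define
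\[
\beta=\sum_{j=1}^D2^{D-j}\big(\one\{\tau_j>\xi_j+\rho\}-\one\{\tau_j<\xi_j\}\big).
\]
This is an integer with the sign of its first nonzero term. So almost surely $S_0=\{\beta>1/2\}$ and $S_1=\{\beta<-1/2\}$. By Lemma~\ref{lem:gates}, the indicators of $S_0$, $S_1$ and $Q$ are available at every layer $i\ge2$ with width $4D\le8m+4$. This width does not depend on $\rho$.

If $h$ is $f_0$, $f_1$ or a constant, put
\[
F_Q[h]=\one_{S_0}f_0+\one_{S_1}f_1+\one_Qh.
\]
Then $F_Q[h]\in\FF_w$. Indeed, we run both networks beside the indicators up to layer $L-2$. In the last hidden layer, we multiply their $2m$ units by the appropriate indicators, as in Lemma~\ref{lem:store}, and copy $\one_{S_0}$ and $\one_{S_1}$.

\subsection{Flattening a cell}~\mbox{}

Choose a point $x_Q$ in each cell. Eqn.~\ref{eq:swap} would flatten $f_0$ on $Q$ at a cost of order $\rho\sqrt{\mu(Q)}$, and the sum of these costs need not tend to zero with $\rho$. A single lane removes the square root.

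\begin{Lemma}\label{lem:flatten}
There is a constant $C$, independent of $\rho$ and $Q$, such that for $f\in\{f_0,f_1\}$,
\[
\dK\big(F_Q[f],F_Q[f(x_Q)]\big)\le C\rho\,\mu(Q).
\]
\end{Lemma}

\begin{proof}
Write $f=\sum_{j=1}^mv_j\sigma(z_j)+b$, and set
\[
R(x,s)=\sum_{j=1}^mv_j\big(\sigma(z_j(x)-s)-\sigma(z_j(x_Q)-s)\big).
\]
Then $R(x,0)=f(x)-f(x_Q)$, and $R(x,s)\to0$ uniformly on the support of $\mu$ as $s\to\infty$. On $Q$ we have $|z_j(x)-z_j(x_Q)|\le C_1\rho$, with $C_1$ independent of $\rho$ and $Q$. So $|\sigma'(z_j(x)-s)-\sigma'(z_j(x_Q)-s)|$ is at most the variation of $\sigma'$ on the closed interval of radius $C_1\rho$ about $z_j(x_Q)-s$. Integrating in $s$ gives
\begin{equation}\label{eq:variation}
\int_0^\infty\sup_{x\in Q}|\partial_sR(x,s)|\,ds\le2C_1\rho\operatorname{Var}(\sigma')\sum_j|v_j|\le C\rho.
\end{equation}

Fix a large $T$. The interval $\sigma([t_0,t_1])$ does not contain $0$. Hence there is an affine map $\varphi$ that sends it onto $[0,T]$ and has $\varphi(0)>T$. Take $K$ so large that $\varphi(\sigma(-K))>T$.

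We build a module that computes the $z_j$, and has one further unit in layer $L-2$ with pre-activation $\zeta=-K+\alpha\one_Q$. The indicator is available at layer $L-3\ge2$, and for the moment we treat it as exact. The last hidden layer has $2m$ units and produces the output $R(x,\varphi(\sigma(\zeta(x))))$. The module has width at most $2m+4D\le w'$.

Move only $\alpha$, so that on $Q$ the pre-activation $\zeta$ traverses $[t_0,t_1]$ and $s=\varphi(\sigma(\zeta))$ runs from $0$ to $T$ at unit speed. Outside $Q$, the value of $\varphi(\sigma(\zeta))$ stays fixed above $T$. The vector $J(x)V\bar a(x')$ vanishes for $x'\notin Q$. For $x'\in Q$, it equals $\partial_sR(x,s)$ if $x\in Q$, and is uniformly $O(|\sigma'(-K)|)$ otherwise. The speed is therefore at most
\[
\mu(Q)\sup_{x\in Q}|\partial_sR(x,s)|+O(|\sigma'(-K)|).
\]
With the background $F_Q[f(x_Q)]$, the total output starts near $F_Q[f]$ and ends near $F_Q[f(x_Q)]$. Both errors are at most $e_T=\sup\{|R(x,s)|:x\in\operatorname{supp}\mu,\ s\ge T\}$.

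We replace $\one_Q$ by approximations as in the proof of Proposition~\ref{prop:lanes}. The Jacobians converge almost everywhere for the ReLU as well. Indeed, for each $x\in Q$ only finitely many $s$ put a unit of the last hidden layer at its kink, and outside $Q$ these units have negative pre-activations once $T$ is large. Lemma~\ref{lem:module} and Eqn.~\ref{eq:variation} now bound the distance by $C\rho\mu(Q)+O(T|\sigma'(-K)|)+2e_T$. Let $K\to\infty$, and then $T\to\infty$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:cont}.} The lower bound is Theorem~\ref{thm:lower}. For the upper bound, fix a cell $Q$ of positive mass. Since $\tau_1$ has an atomless law, $q-1$ thresholds of $\tau_1$ divide $Q$ into sets $B_1,\dots,B_q$ of equal mass. Let $\iota$ be $1$ plus the sum of the corresponding steps. By Corollary~\ref{cor:steps}, $\iota$ and $\iota^2$ are available at layer $2$ with width $q+3$. Since
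\[
\one_{B_j}=\one\{(\iota-j)^2+1-\one_Q=0\},
\]
these indicators are available at layer $3$ with width $q+3+4D\le w'$.

Apply Proposition~\ref{prop:lanes} with $\ell=L-4$ and $\mathcal S=\{y_1=\dots=y_q\}$. Taking the infimum over paths from $f_0(x_Q)$ to $f_1(x_Q)$ gives
\[
\dK\big(F_Q[f_0(x_Q)],F_Q[f_1(x_Q)]\big)\le\frac{\mu(Q)\,\delta(x_Q)}{\sqrt{q\ell}}.
\]
Now go through the cells of positive mass in order. Almost surely, $F_Q[f_0]=f_0$ for the first cell, $F_Q[f_1]=f_1$ for the last, and $F_Q[f_1]=F_{Q'}[f_0]$ when $Q'$ follows $Q$. By Lemma~\ref{lem:flatten} and the triangle inequality,
\[
\dK(\omega_0,\omega_1)=\dK(f_0,f_1)\le2C\rho+\frac1{\sqrt{q\ell}}\sum_Q\mu(Q)\,\delta(x_Q).
\]
The distance $d_g$ is at most the Euclidean distance, so $\delta$ varies by $O(\rho)$ on each cell. As $\rho\to0$, the right side tends to $\EE[\delta]/\sqrt{q\ell}$. \qed

\medskip

The loss of the square has a consequence even for one fixed architecture.

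\begin{Corollary}[Rare inputs]
Suppose that $\mu$ has no atoms, $g$ is Euclidean, $L\ge5$ and $n\ge74$. Then every K-FAC ball of positive radius about the zero network contains networks at arbitrarily large Fisher distance from it.
\end{Corollary}

\begin{proof}
Let $B$ be a half-space of mass $p$ with null boundary, and let $e$ be a unit vector. By Lemma~\ref{lem:gates}, $p^{-3/4}\one_Be$ is a limit of functions of networks of rank at most $2$. Its $\Lp^1$ norm is $p^{1/4}$ and its $\Lp^2$ norm is $p^{-1/4}$. Apply Theorem~\ref{thm:cont} and Eqn.~\ref{eq:fisher} to close approximations, and let $p\to0$.
\end{proof}

\section{the k-fac distance for one hidden layer}\label{sec:shallow}

Lanes need a weight matrix between two hidden layers. Without one, the distance stays comparable to the $\Lp^2$ distance. Let $\phi_1,\dots,\phi_D$ be affine functions that form an orthonormal basis of the affine functions in $\Lp^2(\mu)$, and put $\lambda_0=\sum_c\phi_c^2$. This is the leverage score $\bar x^\top A_0^+\bar x$ of the input, and it is bounded on the support of $\mu$.

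We use the following theorem of Hornik \cite{Hornik}. If $\psi:\RR\to\RR$ is measurable, bounded and nonconstant, then the functions $\psi(z(x))$ with $z$ affine span a dense subspace of $\Lp^2(\mu)$. Our assumptions allow both $\psi=\sigma'$ and $\psi(t)=\sigma(t+1)-\sigma(t)$.

\begin{Theorem}\label{thm:shallow}
Let $L=2$ and let $g$ be Euclidean. Then all networks satisfy
\[
\dK(\omega_0,\omega_1)^2\ge\EE\bigg[\frac{|f_1(x)-f_0(x)|^2}{1+\lambda_0(x)}\bigg].
\]
If two fixed networks are padded with zero weights to width $n$, then equality holds in the limit $n\to\infty$.
\end{Theorem}

\begin{proof}
Given a tangent vector $v$, write $V_1\bar x=\sum_c\phi_c(x)\xi_c$ almost surely, with $\xi_c\in\RR^n$. Put $h_c=J_1\xi_c$ for $c\geq1$ and $h_0=V_2\bar a_1$. Eqns.~\ref{eq:kfac} and~\ref{eq:chain} become
\begin{equation}\label{eq:shallow}
\|v\|_\omega^2=\sum_{c=0}^D\|h_c\|_\mu^2,\qquad\dot f=h_0+\sum_{c=1}^D\phi_ch_c.
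\end{equation}
By the Cauchy--Schwarz inequality, $\EE[|\dot f|^2/(1+\lambda_0)]\le\|v\|_\omega^2$. Integrating along a path gives the lower bound.

For the limit, put $h=(f_1-f_0)/(1+\lambda_0)$. In $\Lp^2(\mu)$, approximate $h$ by a network function $h_0$, and each $\phi_ch$ by a finite sum $h_c=\sum_jv_{cj}\sigma'(z_{cj})$ with affine $z_{cj}$. For the ReLU, lower the biases slightly so that $z_{cj}\ne0$ almost surely. For large $n$, consider the path of networks of width $\lfloor n/2\rfloor$ given by
\[
f_0+t\,h_0+\frac1\varepsilon\sum_{c,j}v_{cj}\big(\sigma(z_{cj}+\varepsilon t\phi_c)-\sigma(z_{cj})\big),\qquad t\in[0,1].
\]
Its function at $t=0$ is $f_0$. As $\varepsilon\to0$, its squared speed tends boundedly to $\sum_{c\ge0}\|h_c\|_\mu^2$ by Eqn.~\ref{eq:shallow}, and its function at $t=1$ tends to $f_0+h_0+\sum_{c\ge1}\phi_ch_c$. Lemma~\ref{lem:swap}, applied at both ends, gives
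\[
\limsup_{n\to\infty}\dK(\omega_0,\omega_1)\le\Big(\sum_{c\ge0}\|h_c\|_\mu^2\Big)^{1/2}+\Big\|f_1-f_0-h_0-\sum_{c\ge1}\phi_ch_c\Big\|_\mu.
\]
As the approximations improve, the second term tends to zero and the square of the first tends to $\EE[(1+\lambda_0)|h|^2]$. This is the claimed value.
\end{proof}

\appendix

\section{appendix}

\subsection{Proof of Lemma~\ref{lem:gates}}\label{app:gates}~\mbox{}

Since $\sigma$ is Lipschitz, an approximation of $z$ in $\Lp^2(\mu)$ gives an approximation of $\sigma(z)$. This proves the lemma for families that consist of functions $\sigma(z)$. The other functions are limits of these as $K\to\infty$:
\begin{align*}
K\big(\sigma(t_0+z/K)-\sigma(t_0)\big)/\sigma'(t_0)&\to z,\\
\sigma\big(z-K(1-\one_S)\big)&\to\one_S\,\sigma(z),\\
\sigma(t_0-Kz)/\sigma(t_0)&\to\one\{z=0\}&&\text{if }z\ge0,\\
\sigma(Kz)/c&\to\one\{z>0\}&&\text{if $z\neq0$ and }\sigma(+\infty)=c\ne0,\\
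\big(\sigma(Kz+1)-\sigma(Kz)\big)/c&\to\one\{z>0\}&&\text{if $z\neq0$ and }\sigma'(+\infty)=c\ne0.
\end{align*}
Each left side uses no more units than the stated cost. Each is bounded by a constant multiple of $1+|z|$, uniformly in $K$, because $\sigma$ is Lipschitz and bounded on left half-lines, and is bounded everywhere in the fourth case. By dominated convergence the limits hold in $\Lp^2(\mu)$, and availability is preserved under such limits. \qed

\end{document}
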